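# ESTIMATING THE VOLUME OF CONVEX BODIES: HOW MUCH EACH RANDOM BIT HELPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many random bits a polynomial time algorithm needs to estimate the volume of a convex body in $\mathbf R^n$, given by an oracle, within a factor $(1+\epsilon)^n$. For each fixed $\epsilon>0$, it is enough to have $\frac n2\log_2(1+C/\epsilon)$ bits, and this is best possible apart from the absolute constant $C$. For all $\epsilon\ge n^{-O(1)}$ the number is $\Theta(n\log(1+1/\epsilon))$, up to an additive $O(\log n)$. We also construct an M-ellipsoid in polynomial time from $2n+o(n)$ random bits.

## 1 Introduction

Since the 1980s, volume has been the standard example of a quantity which cannot be approximated without tossing coins. Elekes [17] and Bárány and Füredi [4, 5] proved that a deterministic polynomial time oracle algorithm can miss the volume by an exponential factor. Dyer, Frieze and Kannan [16] then achieved any relative error with a random walk. Dyer and Frieze [15] closed their account of these results by asking how many tosses are required. For approximation within a polynomial factor, they placed the number between about $n$ and $O(n\log^2n)$.

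A later line of work gave up polynomial time instead. Dadush and Vempala [13] and Dadush [11] estimated the volume deterministically within $(1+\epsilon)^n$, the latter in time $2^{O(n)}(1+1/\epsilon)^n$. Their algorithms enumerate lattice points and do not resemble the random walks.

We show that these are the two ends of one trade-off, in which a random bit is worth a doubling of the running time. Write $\lg$ for $\log_2$. For every fixed $\epsilon>0$, the number of random bits needed to achieve the factor $(1+\epsilon)^n$ in polynomial time lies between
$$\frac{n-1}{2}\lg\Big(1+\frac1\epsilon\Big)-O(\log n)\qquad\text{and}\qquad \frac n2\lg\Big(1+\frac C\epsilon\Big).$$
In particular, $O(n)$ bits determine $(\operatorname{vol}K)^{1/n}$ within one per cent. When $\epsilon$ varies with $n$, we match the lower bound to within a constant factor, from inverse polynomial relative error up to the accuracy at which no randomness is needed.

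Section 2 fixes the model. Section 3 gives the lower bound, which is a form of the classical argument. The new results are the algorithms of Section 4. Section 5 draws two consequences, and Section 6 says what is left undone.

## 2 The oracle model

We use the model of Grötschel, Lovász and Schrijver [18]. The body $K\subseteq\mathbf R^n$ is given by a weak membership oracle, whose answer is a fixed function of the query. It comes with a guarantee, namely two concentric balls between which $K$ lies. The size of the input is $\langle K\rangle$. An *$\epsilon$-estimate* is a number $V$ with
$$V\le\operatorname{vol}K\le(1+\epsilon)^nV.$$

By [18], the following can be done in deterministic polynomial time.

- Build oracles for sums and affine images of such bodies, and for coordinate sections and projections of a body symmetric about $0$.
- Minimize a convex function over such a body. In particular, find the point $P_K(x)$ of $K$ nearest to $x$.
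- Map a symmetric body linearly so that it lies between $B$ and $2n^2B$, where $B$ is the unit ball.

We describe these operations, and real arithmetic, as exact. They are performed with error $2^{-n}$, and the inequalities in which they appear have inverse polynomial slack. As a subgradient of a distance function we use $0$ whenever the computed distance is below $2^{-n/2}$. The subgradient inequality then also holds up to an exponentially small error. In bounded dimension, counting grid points gives a deterministic algorithm, so we assume that $n$ is large.

We write $B_*=\sqrt nB$, and $N(X,Y)$ for the least number of translates of $Y$ which cover $X$. The letter $G$ denotes a standard Gaussian vector. The letter $C$ denotes an absolute constant, not always the same one.

Three facts about random bits will be used.

**(A)** [10] From $2b$ random bits one can compute any number, up to $2^b$, of pairwise independent uniform $b$-bit strings.

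**(B)** (Nisan and Zuckerman [25]) For each fixed $d$, a polynomial time generator stretches $O(S)$ random bits to $S^d$ bits, and changes the acceptance probability of any read-once branching program of width $2^S$ by at most $1/40$. The transitions of the program may be arbitrary functions. Only the number of its states matters.

**(C)** [19, 30] Let $\ell\ge2b$ and $\gamma>0$. From an $\ell$-bit seed one can compute a list of $b$-bit strings, in time polynomial in $\ell/\gamma$, with the following property. For any $F:\{0,1\}^b\to[0,1]$, at most $2^{2b+1}$ seeds give a list on which the average of $F$ differs from its mean by more than $\gamma$. (The list consists of all outputs of an extractor for min-entropy $2b$.)

## 3 The hardness proof

The adversary below is that of [4, 5, 17], and its application to random bits is from [15]. We give a short calculation which covers all $\epsilon$ at once.

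**Theorem 1** *Let $n\ge2$. Suppose an algorithm uses at most $b$ random bits and $Q$ queries, and finds an $\epsilon$-estimate with probability greater than $\frac12$ for every symmetric body between $B/n$ and $nB$. Then, even with a strong separation oracle,*
$$2^bQ+n\ \ge\ e^{-1}(1+1/\epsilon)^{(n-1)/2}.$$

**Proof** Run the algorithm on $B$ with every random string, separating an exterior point by the tangent plane in its direction. Let $P$ consist of the coordinate vectors and the unit vectors along all nonzero queries, so $|P|\le2^bQ+n$. The body $K^-=\operatorname{conv}(\pm P)$ and its polar $K^+$ agree with the guarantee and with every answer. Some output is therefore correct for both, and $\operatorname{vol}K^+\le(1+\epsilon)^n\operatorname{vol}K^-$.

Let $u$ be a uniform unit vector, and put $w=\mathbf E\max_{p\in P}|p\cdot u|$. Urysohn's inequality gives $\operatorname{vol}K^-\le w^n\operatorname{vol}B$. Polar coordinates and Jensen's inequality give $\operatorname{vol}K^+\ge w^{-n}\operatorname{vol}B$. Hence $w^2\ge1/(1+\epsilon)$, and $Y=\min_p(1-(p\cdot u)^2)$ has mean at most $\epsilon/(1+\epsilon)$.

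Put $\beta=(n-1)/2$. The density of $1-(p\cdot u)^2$ is proportional to $x^{\beta-1}(1-x)^{-1/2}$. The second factor is increasing, so $\Pr(Y\le x)\le|P|x^\beta$. Integrating, $\mathbf EY\ge|P|^{-1/\beta}\beta/(\beta+1)$. The theorem follows, since $(1+1/\beta)^\beta\le e$. □

## 4 Volume approximation with few random bits

**Theorem 2** *There is an absolute constant $C$ such that, for each fixed $\epsilon>0$, a polynomial time algorithm finds an $\epsilon$-estimate with probability at least $9/10$, using at most $\frac n2\lg(1+C/\epsilon)$ random bits.*

Here the degree of the polynomial depends on $\epsilon$. The next theorem removes this dependence, at the cost of a constant factor in the number of bits.

**Theorem 3** *Fix $d>0$. There is an algorithm which, given $K$ and any $\epsilon\ge n^{-d}$, runs in time polynomial in $\langle K\rangle$ and finds an $\epsilon$-estimate with probability at least $9/10$, using $O(n\log(1+1/\epsilon))$ random bits.*

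These compare with earlier bounds as follows.

| | Factor | Time | Random bits |
|---|---|---|---|
| Dyer and Frieze [15], using [24] | $1+n^{-O(1)}$ | polynomial | $O(n\log^2n)$ |
| The same, using (B) | $1+n^{-O(1)}$ | polynomial | $O(n\log n)$ |
| Dadush [11] | $(1+\epsilon)^n$ | $2^{O(n)}(1+1/\epsilon)^n$ | $0$ |
| Theorem 3 | $(1+\epsilon)^n$ | polynomial | $O(n\log(1+1/\epsilon))$ |
| Theorem 2, $\epsilon$ fixed | $(1+\epsilon)^n$ | polynomial | $\frac n2\lg(1+C/\epsilon)$ |

There are two obstacles to going below $n\log n$ bits. The walk of [15] moves on a grid with $n^{\Omega(n)}$ points, however poor an estimate is wanted, so (B) can do no better for it. Also, a coarser grid is useful only after the body has been rounded far better than deterministic polynomial time allows, and such roundings are normally found by sampling from the body.

Section 4.1 finds the rounding without sampling from the body. Section 4.2 replaces the body by a Lipschitz potential, and Section 4.3 gives a walk with only $\epsilon^{-O(n)}$ states. Sections 4.4 to 4.6 obtain the constant $\frac12$ by a different method, which solves one large convex program. Section 4.7 deals with large $\epsilon$.

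### 4.1 The rounding algorithm

**Theorem 4** *Let $D$ be a symmetric convex body. A polynomial time algorithm using $2n+o(n)$ random bits finds, with probability $1-o(1)$, a matrix $A$ such that*
$$\ln N(A^{-1}D,\,tB_*)\le Cnt^{-1/7},\qquad \ln N(B_*,\,tA^{-1}D)\le Cnt^{-1/7}\qquad(t\ge1).\tag{1}$$

Assume $B\subseteq D\subseteq2n^2B$, and write $D_A=A^{-1}D$. For $\xi$ uniform on $\{-1,1\}^n$, put
$$x=P_{D_A}(\xi),\qquad y=\xi-x,$$
$$Z(A)=\mathbf E(x\xi^T+\xi x^T)-I=I-\mathbf E(y\xi^T+\xi y^T).$$
Roughly, $Z$ is $+1$ in directions where $D_A$ is long and $-1$ where it is thin. The algorithm starts from $A=I$ and repeats
$$A\leftarrow A(I+\eta\tilde Z)$$
for $J=O(\sqrt n\log n)$ steps. Here $\eta$ is a small constant multiple of $n^{-1/2}$, and $\tilde Z$ is a symmetric estimate of $Z(A)$, described below.

We measure progress against an ellipsoid which the algorithm never sees. Pisier [26, Chapter 7], strengthening a theorem of Milman [22], showed that there is an ellipsoid $\mathcal E$ with
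$$N(D,t\mathcal E),\ N(\mathcal E,tD),\ N(D^\circ,t\mathcal E^\circ)\ \le\ e^{Cn/t}\qquad(t\ge1).\tag{2}$$
Define the positive definite matrix $M$ by $A^{-1}\mathcal E=M^{1/2}B_*$, and put
$$p=\tfrac1{12},\qquad \Phi=\operatorname{tr}(M^p+M^{-p}).$$
For $t=2Cn$ the covering numbers in (2) equal one. Hence $\Phi\le n^{O(1)}$ initially.

**Lemma 1** $\operatorname{tr}((M^p-M^{-p})Z)\ge\Phi-Cn$.

**Proof** The left side is $\Phi-2\mathbf E\,\xi\cdot M^py-2\mathbf E\,\xi\cdot M^{-p}x$. Since $x\cdot y=\max_{v\in D_A}v\cdot y\ge0$ and $|x+y|^2=n$, we have
$$x\in D_A\cap B_*,\qquad y\in nD_A^\circ\cap B_*.$$
Write $M^{-p}=\int_0^\infty\Pi_s\,ds$, where $\Pi_s$ projects onto the eigenvectors of $M^{-p}$ with eigenvalue greater than $s$. For $s\le1$ we use $\xi\cdot\Pi_sx\le n$.

For $s>1$, apply (2) with $t=s^4$. This gives at most $e^{Cn/t}$ points of $D_A\cap B_*$, one of which, say $x'$, satisfies $x-x'\in2tM^{1/2}B_*$. On the range of $\Pi_s$ we have $M^{1/2}\preceq s^{-6}I$, so $|\Pi_s(x-x')|\le2s^{-2}\sqrt n$. The bound for a maximum of subgaussian variables now gives
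$$\mathbf E\,\xi\cdot\Pi_sx\le2s^{-2}n+\sqrt n\sqrt{2Cn/t}=O(ns^{-2}).$$
Integrating, $\mathbf E\,\xi\cdot M^{-p}x\le Cn$. The same argument applies to $y$, with $M^{-1}$ in place of $M$, because $nD_A^\circ$ is covered by $e^{Cn/t}$ translates of $tM^{-1/2}B_*$. □

**Lemma 2** $\|Z\|\le Cn^{1/4}$.

**Proof** For a unit vector $u$ we have $|u^TZu|\le1+2\sqrt{\operatorname{Var}(u\cdot y)}$. The function $\psi=\frac12\operatorname{dist}(\cdot,D_A)^2$ is convex. Its gradient is 1-Lipschitz, vanishes at $0$, and equals $y$ at $\xi$. So $u\cdot y$ is within $h/2$ of $(\psi(\xi+hu)-\psi(\xi))/h$, for any $h>0$.

For convex $f$, the Efron–Stein inequality gives $\operatorname{Var}f(\xi)\le2\mathbf E|\nabla f(\xi)|^2$. Thus $\psi(\xi+hu)$ and $\psi(\xi)$ have standard deviations at most $\sqrt2(\sqrt n+h)$. Take $h=n^{1/4}$. □

**Proof of Theorem 4** Suppose first that $\|\tilde Z-Z\|\le\frac14$ at every step. A step replaces $M$ by $HMH$, where $H=(I+\eta\tilde Z)^{-1}$. This matrix has the eigenvalues of $M^{1/2}H^2M^{1/2}$. By the concavity of $X\mapsto\operatorname{tr}X^p$,
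$$\operatorname{tr}(HMH)^{\pm p}\le\operatorname{tr}M^{\pm p}+p\operatorname{tr}\big(M^{\pm p}(H^{\pm2}-I)\big).$$
We have $H^{\pm2}-I\preceq\mp2\eta\tilde Z+8\eta^2\|\tilde Z\|^2I$. By Lemma 2 we can choose $\eta$ so that $8\eta\|\tilde Z\|^2\le\frac12$. Lemma 1 then shows that the new potential is at most
$$\Phi-2p\eta(\tfrac34\Phi-Cn)+\tfrac12p\eta\Phi=(1-p\eta)\Phi+2p\eta Cn.$$
After $J$ steps, therefore, $\Phi=O(n)$.

Let $a_i$ be the eigenvalues of the final $M^{1/2}$, so $\sum a_i^{\pm1/6}\le Cn$. Discard the axes with $a_i\le t/2$, and compare volumes in the span of the others. This gives
$$\ln N(M^{1/2}B_*,tB_*)\le\sum_{a_i>t/2}\ln(6a_i/t)\le Cnt^{-1/6}.$$
The same holds for $M^{-1/2}$. Combining these bounds with (2), and writing $t=t^{1/7}t^{6/7}$, we obtain (1).

It remains to produce $\tilde Z$. We use one sample in all the steps, with the shifted rounding of Saks and Zhou [29]. Let $\nu$ be the power of two in $[n,2n)$. By (A), draw $\nu^{17}$ pairwise independent sign vectors from $2n$ bits. At each step, form the sample average for $Z(A)$ and round every entry down to the grid $s+\nu^{-2}\mathbf Z$. Here $s$ is a fresh uniform multiple of $\nu^{-6}$ in $[0,\nu^{-2})$. The shifts use $O(J\log n)=o(n)$ bits.

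Compare this with the ideal process which rounds the exact $Z(A)$, using the same shifts. That process is independent of the sample, and its error is at most $1/n$ in norm. At any of its steps, a given entry lies within $\nu^{-6}$ of the grid with probability at most $3\nu^{-4}$. By Chebyshev's inequality, its sample average is wrong by $\nu^{-6}$ or more with probability at most $4\nu^{-4}$. If none of these events occurs, the two processes coincide, by induction. The probability of failure is thus $O(J/n^2)$. □

### 4.2 Smoothing the body

Until Section 4.7, let $\epsilon\le1$, and let $\alpha$ be a sufficiently small constant multiple of $\epsilon$. It suffices to find $\ln\operatorname{vol}K$ with error $O(\alpha n)$.

Translate so that $0\in K$, apply Theorem 4 to $D=K-K$, and change coordinates so that (1) holds with $A=I$. Then $K\subseteq D$, and (1) shows that $D$ has diameter $n^{O(1)}$. Choose $R=(C/\alpha)^7$ so that both covering numbers in (1) are at most $e^{\alpha n}$ for $t=R$. Put
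$$a=R/\alpha^3,\qquad W(x)=a\sqrt n\operatorname{dist}(x,K),\qquad\Omega=K+B_*.$$

**Lemma 3** $\operatorname{vol}K\le\int e^{-W}\le e^{5\alpha n}\operatorname{vol}K$.

**Proof** The first inequality is clear. For the second we begin with the convolution argument of Rogers and Shephard [27]. The function $f(x)=\operatorname{vol}(K\cap(x+\alpha K))$ has integral $\alpha^n(\operatorname{vol}K)^2$. It equals $\alpha^n\operatorname{vol}K$ on $(1-\alpha)K$, and $f^{1/n}$ is concave on $K-\alpha K$. So $f\ge(1-\alpha)^n\alpha^n\operatorname{vol}K$ on the set
$$(1-\alpha)^2K+\alpha(K-\alpha K)=(1-\alpha)K+\alpha^2D\supseteq(1-\alpha)(K+\alpha^2D).$$
Hence $\operatorname{vol}(K+\alpha^2D)\le(1-\alpha)^{-2n}\operatorname{vol}K$.

Let $\rho=\alpha^2/R$. Since $e^{\alpha n}$ translates of $\alpha^2D$ cover $\rho B_*$, we get $\operatorname{vol}(K+\rho B_*)\le e^{4\alpha n}\operatorname{vol}K$. Finally, the set $\{W\le s\}$ lies in $\max(1,\alpha s/n)(K+\rho B_*)$. Integrating its volume against $e^{-s}\,ds$ costs a further factor of at most $1+\alpha$. □

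Write $\pi_f$ for the probability measure with density proportional to $e^{-f}$. Suppose $f\ge W$ is convex and vanishes at some point. Dilating about that point shows that $\int e^{-f/2}\le2^n\int e^{-f}$. As $f\ge an$ outside $\Omega$,
$$\pi_f(\mathbf R^n\setminus\Omega)\le2^ne^{-an/2}\le e^{-an/4}.\tag{3}$$

Partition $K$ into at most $e^{\alpha n}$ pieces of diameter at most $2R\sqrt n$. We call their inverse images under $P_K$ *cells*. They appear only in the analysis.

### 4.3 The random walk

We now prove Theorem 3 for $\epsilon\le1$. Put $\theta=\alpha^2$ and $t_i=(1+\theta)^i\alpha/R$. Let $m$ be the first index with $t_m\ge a/\alpha$, so $m=O(\alpha^{-2}\log(1/\alpha))$. Put
$$\delta=\alpha/m,\qquad\tau=\delta(\alpha/3a)^2,\qquad T=\lceil2\operatorname{diam}(\Omega)^2/(\tau\delta n)\rceil,$$
where the known polynomial bound is used for the diameter. Then $\tau=\alpha^{O(1)}$ and $T=n^{O(1)}$.

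The *walk for $f$* is a projected Langevin walk (see [9]) on the grid $\tau\mathbf Z^n$. It starts at $p_0=0$, and step $k$ is as follows.

1. Put $z_k=p_{k-1}+\sqrt{2\tau}\,G$, with a fresh $G$.
2. Round each coordinate of $z_k$ randomly up or down to the grid, preserving its mean. Call the result $x_k$.
3. Put $p_k=P_\Omega(x_k-\tau g_k)$, where $g_k$ is a subgradient of $f$ at $x_k$.

The output is $x_k$, for $k$ uniform in $\{1,\dots,T\}$. Let $\mu_f$ be the law of the corresponding $z_k$.

The algorithm first runs the walk for $W$, and lets $c$ be the point of $K$ nearest to the output. Put $q(x)=\sqrt n|x-c|$. For each $0\le i<m$, it averages $q$ over the outputs of polynomially many walks for $W+t_iq$, obtaining $\bar q_i$. Its estimate of $\ln\operatorname{vol}K$ is
$$\ln\frac{n!\operatorname{vol}B}{(t_m\sqrt n)^n}+\theta\sum_{i<m}t_i\bar q_i.\tag{4}$$

We do not need the walk to mix in variation distance. A much weaker property is enough. For a density $\mu$ write $H(\mu)=\int\mu\ln\mu$, and recall that the relative entropy is
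$$\mathrm{KL}(\mu\|\pi_f)=H(\mu)+\mathbf E_\mu f+\ln\!\int\! e^{-f}\ \ge0.\tag{5}$$
The next proof follows the method of Durmus, Majewski and Miasojedow [14].

**Lemma 4** *For each $f$ used by the algorithm, $\mathrm{KL}(\mu_f\|\pi_f)\le\delta n$.*

**Proof** Each $f$ is convex and Lipschitz with constant $L=3a\sqrt n/\alpha$. Let $\omega$ be $\pi_f$ conditioned on $\Omega$. Let $\Delta(v)$ be the least value of $\mathbf E|v-w|^2$ over couplings of $v$ with $w\sim\omega$. The evolution variational inequality for the heat flow ([1, Chapter 11], [14, Lemma 5]) states that
$$\Delta(z_k)\le\Delta(p_{k-1})-2\tau\big(H(z_k)-H(\omega)\big).$$
Couple $z_k$ optimally with $w$, and round independently of $w$. Rounding adds at most $\tau^2n/4$ to the mean square distance, and by Jensen's inequality it does not decrease $\mathbf Ef$. Projection onto $\Omega$ does not increase the distance to $w$. Expanding $|x_k-\tau g_k-w|^2$ therefore gives
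$$\Delta(p_k)\le\Delta(z_k)-2\tau\big(\mathbf Ef(z_k)-\mathbf E_\omega f\big)+\tau^2L^2+\tau^2n/4.$$
Add these inequalities over $k$. Since relative entropy is convex,
$$\mathrm{KL}(\mu_f\|\pi_f)\le-\ln\pi_f(\Omega)+\frac{\operatorname{diam}(\Omega)^2}{2\tau T}+\frac{\tau L^2}2+\frac{\tau n}8.$$
By (3) and the choice of parameters, this is at most $\delta n$. □

Put $\Lambda(t)=-\ln\int e^{-W-tq}$. By Lemma 3, we must show that (4) is $-\Lambda(0)+O(\alpha n)$.

*The first temperature.* Let $z\sim\mu_W$ be the unrounded point from which $c$ was obtained. The mean of $-\ln\pi_W(\text{cell of }z)$ is the entropy of the cell of $z$ plus a relative entropy no larger than $\mathrm{KL}(\mu_W\|\pi_W)$. It is therefore at most $2\alpha n$. So, with probability at least $39/40$, this cell has measure at least $e^{-80\alpha n}$. By (3), its part inside $\Omega$ has measure at least $e^{-81\alpha n}$. On that part $q\le4Rn$. Hence
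$$0\le\Lambda(t_0)-\Lambda(0)\le85\alpha n.$$

*The last temperature.* We have $0\le W\le aq$ and $\int e^{-tq}=n!\operatorname{vol}B/(t\sqrt n)^n$. So the first term of (4) is within $\alpha n$ of $-\Lambda(t_m)$.

*The increments.* Let $d_i=\Lambda(t_{i+1})-\Lambda(t_i)$ for $i\ge-1$. Dilation about $c$ shows that $0\le d_i\le\theta n$. Let $e_i$ be the mean of $q$ under $\mu_{W+t_iq}$. By (5) and Lemma 4,
$$\Lambda(t)\le\Lambda(t_i)+(t-t_i)e_i+\delta n\qquad(t\ge0).$$
Taking $t=t_{i\pm1}$ gives
$$d_i-\delta n\le\theta t_ie_i\le(1+\theta)(d_{i-1}+\delta n).$$
Thus $\theta\sum t_ie_i$ differs from $\Lambda(t_m)-\Lambda(t_0)$ by at most $(\theta+m\theta^2+2m\delta)n=O(\alpha n)$. Rounding changes $q$ by at most $\tau n$, and $\tau\theta\sum t_i\le\tau t_m\le\alpha$. The variance of $q$ is polynomially bounded. So polynomially many walks make the sampling error in (4) at most $\alpha n$, with probability $1-o(1)$.

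*The random bits.* The points $z_k$ need not be generated. Given $p_{k-1}$, the coordinates of $x_k$ are independent. Each can be drawn, with any inverse polynomial error in distribution, from $O(\log n)$ bits. We abandon the computation as soon as the coordinates drawn force $|x_k-p_{k-1}|>\sqrt n$, which has exponentially small probability.

Every $x_k$ then lies in $\tau\mathbf Z^n\cap(K+2B_*)$. By (1), this set has at most
$$\operatorname{vol}(K+3B_*)/\tau^n\le(C/\tau)^n$$
points. Between two random bits, the algorithm needs to remember only the grid point defining $c$, the previous grid point, part of the next one, and $O(\log n)$ further bits. Everything else is a function of these and of the fixed oracle. The algorithm is therefore a read-once branching program of width $2^{O(n\log(1/\alpha))}$ which reads polynomially many bits. Applying (B) completes the proof for $\epsilon\le1$. □

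### 4.4 The convex program

We turn to Theorem 2. Now $\alpha$ is fixed, and $n$ is large in terms of $\alpha$. The plan is to integrate one block of coordinates at a time, by an operation which is monotone and preserves convexity *for every seed*. One seed can then serve all the blocks, because convexity lets us check the results at only about $\alpha^{-1/2}$ values per coordinate.

Put $\sigma=R/\alpha$, $L=\sigma a\sqrt n$ and $m=\lceil(2\sigma^2a^2/\alpha^2)^2\rceil$. For an $L$-Lipschitz function $\phi$ on $\mathbf R^k$ and a random vector $\xi$, define
$$\mathcal I\phi=-\ln\mathbf Ee^{-\phi(G)},$$
$$(T_\xi\phi)(z)=\min_{|u|\le L}\Big\{\frac{|u|^2}{2m}+\mathbf E\,\phi\Big(z+\frac um+\frac\xi{\sqrt m}\Big)\Big\},\qquad\mathcal I_\xi\phi=(T_\xi^m\phi)(0).$$
The operation $T_\xi$ is monotone. It preserves Lipschitz constants and convexity, also jointly in any further variables on which $\phi$ depends.

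Approximate a Gaussian vector in $\mathbf R^k$ by replacing each coordinate with the median of its quantile interval. We use $O(\log(1/\alpha))$ bits per coordinate. From an $\ell$-bit seed, (C) produces a list of such vectors, with $\gamma=\alpha^{O(1)}$. Let $\Xi$ be a uniform member of this list.

Split the coordinates into blocks $x_1,\dots,x_r$ of sizes $k_1,\dots,k_r$. The sizes and $\ell$ are chosen in Section 4.6, and $r$ is bounded in terms of $\alpha$. Compute a list $\Xi_j$ for each block, all from the same seed. Define
$$U_r=\hat U_r=W(c+\sigma x),$$
$$U_{j-1}(y)=\mathcal I\,U_j(y,\cdot),\qquad\hat U_{j-1}(y)=\mathcal I_{\Xi_j}\hat U_j(y,\cdot),$$
where $y=(c,x_1,\dots,x_{j-1})$ and $c\in\mathbf R^n$. All these functions are convex; for $U_j$ this is Prékopa's theorem. They are $L$-Lipschitz in the $x$ variables.

The algorithm estimates $\ln\operatorname{vol}K$ by
$$\tfrac n2\ln(2\pi\sigma^2)-\min_{c\in K}\hat U_0(c).\tag{6}$$
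To compute this, expand the averages into a tree of depth $rm$, with one branch for each member of the relevant list. The minimum in (6) is the value of a convex program whose variables are $c$ and one vector $u$ for each internal node. The depth is bounded and the lists have polynomial length, so the program is solved in polynomial time.

With $U_0$ in place of $\hat U_0$, expression (6) would be
$$\max_{c\in K}\ \ln\int\exp\big(-W(x)-|x-c|^2/2\sigma^2\big)\,dx.$$
By (3), some cell meets $\Omega$ in a set of $\pi_W$-measure at least $\frac12e^{-\alpha n}$. That set lies within $3R\sqrt n$ of a point $c\in K$. By Lemma 3, the maximum is therefore $\ln\operatorname{vol}K+O(\alpha n)$. It remains to prove that, for most seeds,
$$|\hat U_0-U_0|\le5\alpha n\quad\text{on }K.\tag{7}$$

**Lemma 5** *There is an absolute constant $C_1\ge1$ with the following property. Let $\phi$ be $L$-Lipschitz on $\mathbf R^k$, where $k\le n$, and let $2^\ell\ge\alpha^{-C_1k}$. Then all but $\alpha^{-C_1k}$ of the seeds give $|\mathcal I_\Xi\phi-\mathcal I\phi|\le\alpha^2n$.*

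**Proof** Let $\beta_t$ be a Brownian motion. The formula of Boué and Dupuis [8] and Borell [7] states that
$$\mathcal I\phi=\min_v\mathbf E\Big[\phi\Big(\beta_1+\int_0^1v_t\,dt\Big)+\frac12\int_0^1|v_t|^2dt\Big],$$
where $v$ ranges over adapted processes. The optimal $v$ is Föllmer's drift, the conditional expectation of $-\nabla\phi$ at the final position (see [20]). It is a martingale bounded by $L$.

By dynamic programming, $\mathcal I_G\phi$ is the same minimum taken over drifts which are bounded by $L$ and constant on each interval $[i/m,(i+1)/m)$. Freeze the optimal drift at the start of each interval, obtaining $\bar v$. By the martingale property, this does not increase the expected energy, and $\mathbf E\int|v_t-\bar v_t|^2dt\le L^2/m$. Hence
$$0\le\mathcal I_G\phi-\mathcal I\phi\le L^2/\sqrt m\le\alpha^2n/2.$$

Let $\phi_s=T_G^s\phi$, which does not depend on the seed. Let $\rho=L+\sqrt m\max|\xi|$, with the maximum over all discretized Gaussian vectors. Then $\rho\le\alpha^{-O(1)}\sqrt n$. Suppose that
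$$\big|\mathbf E\phi_s(z+\Xi/\sqrt m)-\mathbf E\phi_s(z+G/\sqrt m)\big|\le\frac{\alpha^2n}{2m}\qquad(|z|\le\rho,\ 0\le s<m).\tag{8}$$
Induction on $s$ gives $|T_\Xi^s\phi-\phi_s|\le s\alpha^2n/2m$ on the ball of radius $(1-s/m)\rho$. The case $s=m$ gives the required estimate.

Both expectations in (8) are $L$-Lipschitz in $z$. So it suffices to have (8), with half the error, on a net of mesh $\alpha^{O(1)}\sqrt n$. Such a net has $\alpha^{-O(k)}$ points. A sufficiently fine discretization of $G$, still with $O(\log(1/\alpha))$ bits per coordinate, uses at most half of the remaining error. The function being averaged has range at most $\alpha^{-O(1)}n$. So (C) shows that each pair $(z,s)$ excludes only $\alpha^{-O(k)}$ seeds. □

### 4.5 Convex functions and nets

We use the following theorem of Arya, da Fonseca and Mount [3]. *Let $E\subseteq\mathbf R^{k+1}$ be a convex body and $0<\theta\le1$. Then $E$ is covered by $C^{k+1}\theta^{-k/2}$ centrally symmetric convex bodies, each of which, when doubled about its own centre, lies in the $(1+\theta)$-dilate of $E$ about the centroid of $E$.*

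**Lemma 6** *Let $\phi$ be convex and $L$-Lipschitz on $\mathbf R^k$, where $k\le n$, and let $1/n\le\theta\le1/60$. There is a set $Y$ of at most $(C/\theta)^{k/2}$ points, and there are $L$-Lipschitz functions $\phi^-,\phi^+$, such that:*

*(i) every convex $L$-Lipschitz $\psi$ with $|\psi-\phi|\le\theta n$ on $Y$ satisfies $\phi^-\le\psi\le\phi^+$ everywhere;*

*(ii) $|\mathcal I\phi^\pm-\mathcal I\phi|\le140\theta n$.*

**Proof** Once $Y$ is chosen, let $\phi^-$ and $\phi^+$ be the infimum and supremum of all the functions $\psi$ in (i). They are $L$-Lipschitz, so only (ii) needs proof.

Add $|z|^2/2$ and a common constant to $\phi$ and $\psi$, obtaining $u$ and $g$ with $\min u=0$. Put
$$E_g=\{(z,v):|v|\le10n-g(z)\},\qquad E=E_u.$$
Move the origin to the midpoint between the centroid of $E$ and the point $(\operatorname{argmin}u,0)$. Then $u(0)\le5n$, and the $(1+\theta/2)$-dilate of $E$ about its centroid lies in $(1+\theta)E$. So $E$ is covered by $(C/\theta)^{k/2}$ symmetric bodies $Q_i$, with centres $w_i$, whose doubles lie in $(1+\theta)E$.

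Project each nonzero $w_i$ radially onto $\partial E$. Let $Y$ consist of $0$ and the $z$-components of these projections. Write $\|\cdot\|_g$ for the gauge of $E_g$, and note that $10n-g(0)\ge4n$.

Let $(z,v)$ be one of the projections, and put $\chi(s)=|v|+sg(z/s)-10ns$. Then $|\chi(1)|\le\theta n$. By convexity, $\chi(s)\le\chi(1)-4n(s-1)$ for $s\ge1$, and the reverse inequality holds for $0<s\le1$. Hence
$$(1-\theta)\|w_i\|_u\le\|w_i\|_g\le(1+\theta)\|w_i\|_u.\tag{9}$$

Suppose a linear functional has maximum $1$ on $E$, attained at $x\in Q_i$. Since $2x-w_i\in(1+\theta)E$, its value at $w_i$ is at least $1-\theta$. As in [23], it follows that the $w_i$ have convex hull containing $(1-\theta)E$. With (9), this gives $\|\cdot\|_g\le(1+4\theta)\|\cdot\|_u$.

Conversely, let $x\in\partial E\cap Q_i$. Then $\|w_i\|_u\ge1-\theta$, and $2w_i-x\in Q_i\subseteq(1+\theta)E$. So
$$\|x\|_g\ge2\|w_i\|_g-\|2w_i-x\|_g\ge2(1-\theta)^2-(1+4\theta)(1+\theta)\ge1-10\theta.$$
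Thus $\kappa^{-1}E\subseteq E_g\subseteq\kappa E$, where $\kappa=1+12\theta$. In terms of the functions,
$$\begin{aligned}g(z/\kappa)&\le u(z)+120\theta n&&\text{if }u(z)\le10n,\\ g(z)&\ge u(z/\kappa)-120\theta n&&\text{if }g(z)\le10n.\end{aligned}\tag{10}$$

To deal with the tails, let $S=\{u\le10n\}$ and let $\lambda$ be the gauge of $\kappa S$. The set $\{g\le10n\}$ lies in $\kappa S$. So, if $g(z)>10n$, convexity along the ray from $0$ gives
$$e^{-g(z)}\le h(z):=e^{-6n-4n\lambda(z)}.$$
We have $\int h=e^{-6n}k!\,(\kappa/4n)^k\operatorname{vol}S$. Shrinking $S$ towards the minimizer of $u$ gives $\int e^{-u}\ge e^{-k}(k/10n)^k\operatorname{vol}S$. Therefore $\int h\le e^{-3n}\int e^{-u}$. This tail bound applies in particular to $g=u$.

None of these pointwise bounds depends on $g$. Together with (10), they give
$$\kappa^{-k}e^{-120\theta n}(1-e^{-3n})\ \le\ e^{\mathcal I\phi-\mathcal I\phi^\pm}\ \le\ \kappa^ke^{120\theta n}+e^{-3n},$$
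which implies (ii). □

### 4.6 Counting the bad seeds

Let $n_j=n-k_1-\dots-k_{j-1}$. While $n_j>n/\lg(1/\alpha)$, take $k_j=\lfloor n_j/2C_1\rfloor$. Then put all the remaining coordinates in the last block. The $n_j$ decrease geometrically, so
$$r=O(\log\log(1/\alpha)),\qquad\sum_jjk_j=O(n).$$
Put $\theta_j=200^{-j}\alpha$. Since $\alpha$ is small, $\theta_r\ge\alpha^2$.

Define finite sets of *nodes*, independently of the seed. The nodes of depth $0$ are the points of $\mathbf Z^n\cap(K+2B_*)$, of which there are at most $C^n$. For each node $y$ of depth $j-1$, apply Lemma 6 to $\phi_y=U_j(y,\cdot)$ with $\theta=\theta_j$. The children of $y$ are the points $(y,z)$ with $z\in Y$. Call a seed *bad* if it is exceptional in Lemma 5 for one of the functions $\phi_y^\pm$.

The binary logarithm of the number of bad seeds arising from block $j$ is at most
$$O(n)+\sum_{i<j}\frac{k_i}2\lg\frac C{\theta_i}+C_1k_j\lg\frac1\alpha\ \le\ \frac n2\lg\frac1\alpha+O(n).$$
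Here we used $C_1k_j\le n_j/2$ for $j<r$, and $k_r\lg(1/\alpha)\le n$. So, for a suitable $\ell=\frac n2\lg(1/\alpha)+O(n)$, at most one seed in twenty is bad.

Fix any other seed. We claim that $|\hat U_j-U_j|\le\theta_jn$ at every node of depth $j$. This is trivial for $j=r$. Suppose it holds at the children of $y$. The function $\hat U_j(y,\cdot)$ is convex and $L$-Lipschitz, so it lies between $\phi_y^-$ and $\phi_y^+$. By monotonicity,
$$\mathcal I_{\Xi_j}\phi_y^-\le\hat U_{j-1}(y)\le\mathcal I_{\Xi_j}\phi_y^+.$$
By Lemmas 5 and 6, both ends are within $140\theta_jn+\alpha^2n\le\theta_{j-1}n$ of $U_{j-1}(y)$. This proves the claim.

Finally we pass from the nodes of depth $0$ to all of $K$. The function $|c|^2/2\sigma^2-U_0(c)$ is a logarithmic Laplace transform, and hence convex. So $0\preceq\nabla^2U_0\preceq\sigma^{-2}I$. For $c\in K+B_*$, let $\tilde c$ be a random rounding of $c$ to $\mathbf Z^n$ with mean $c$. Then
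$$\hat U_0(c)\le\mathbf E\hat U_0(\tilde c)\le U_0(c)+2\alpha n.$$
For $c\in K$, let $c'$ be a nearest lattice point. Then
$$\hat U_0(c)\ge2\hat U_0(c')-\hat U_0(2c'-c)\ge2U_0(c')-U_0(2c'-c)-4\alpha n\ge U_0(c)-5\alpha n.$$
This is (7). Including the separate bits for Theorem 4, we have used $\frac n2\lg(1/\epsilon)+O(n)$ random bits. Theorem 2 follows for $\epsilon\le1$. □

### 4.7 Coarse estimates

For $1<\epsilon\le3$, use the algorithm of Section 4.3 with $\epsilon=1$. For $\epsilon>3$, put $r=\min(n,\lfloor(1+\epsilon)/4\rfloor)$, and split the coordinates into $r$ blocks of size at most $k=\lceil n/r\rceil$.

Let $D=K-K$. Form $D_j$ by taking the section of $D$ on which all blocks after the $j$th vanish, and projecting it onto block $j$. The inequalities of Rogers and Shephard [27, 28], together with the Brunn–Minkowski theorem, state that
$$2^n\le\frac{\operatorname{vol}D}{\operatorname{vol}K}\le4^n,\qquad1\le\frac{\operatorname{vol}(P_FD)\operatorname{vol}(D\cap F^\perp)}{\operatorname{vol}D}\le\binom n{\dim F},$$
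the latter for any symmetric body $D$ and subspace $F$. Iterating the second, and bounding the multinomial coefficient by $r^n$,
$$\operatorname{vol}D\le\prod_j\operatorname{vol}D_j\le r^n\operatorname{vol}D.$$
So 1-estimates for the $D_j$ determine $\operatorname{vol}K$ within $(4r)^n\le(1+\epsilon)^n$. (For $k=1$ this is essentially the deterministic bound of [6].)

Each 1-estimate uses $O(k)$ bits. If $k\le\lg n$, try all the seeds and take the median, which needs no randomness. Otherwise use (A) to draw $O(r)$ pairwise independent seeds, and take the median of their results. By Chebyshev's inequality this fails with probability at most $1/(10r)$. The same seeds therefore serve for every $j$, and the total is $O(k+\log r)=O(n/\epsilon)$ bits.

Since $\lg(1+C/\epsilon)\ge\epsilon^{-1}\lg(1+C)$ for $\epsilon\ge1$, the proofs of Theorems 2 and 3 are complete. □

## 5 Applications

### 5.1 Exchanging bits for time

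**Corollary 1** *Fix $\epsilon>0$, and let $b^*=\frac n2\lg(1+C/\epsilon)$. For each integer $0\le b\le b^*$, an $\epsilon$-estimate can be found with probability at least $4/5$ using $b$ random bits, polynomial space, and time $2^{b^*-b}\langle K\rangle^{O(1)}$.*

**Proof** Choose $b$ bits of the seed in Theorem 2 at random. Take the median of the outputs over all values of the other bits, finding it by repeated enumeration. By Markov's inequality, the probability that at least half of these outputs are wrong is at most $1/5$. □

By Theorem 1 this is optimal for every $b$, apart from the value of $C$ and polynomial factors. At $b=0$ it lowers the exponent of $1/\epsilon$ in [11] from $n$ to $n/2$, for fixed $\epsilon$.

### 5.2 M-ellipsoids

An *M-ellipsoid* of a symmetric body $D$ is an ellipsoid $\mathcal E$ with $N(D,\mathcal E),N(\mathcal E,D)\le C^n$. These are used in lattice algorithms for general norms. They have been constructed in polynomial time by sampling from the body [12], and deterministically in exponential time [13].

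**Corollary 2** *To construct an M-ellipsoid in polynomial time, with probability at least $9/10$, $\Theta(n)$ random bits are necessary and sufficient.*

**Proof** Theorem 4 with $t=1$ shows that $AB_*$ is an M-ellipsoid. Any M-ellipsoid gives an $O(1)$-estimate of the volume, so Theorem 1 applies. □

For earlier reductions in the randomness of constructions in convex geometry, see [2, 21].

## 6 What remains

We have obtained the constant $\frac12$ only for fixed $\epsilon$, with a running time whose exponent is polynomial in $1/\epsilon$. When $\epsilon$ varies with $n$, our bounds agree only up to a constant factor and the additive $O(\log n)$. We have not tried to make any of the polynomials small. Finally, the lower bound belongs to the oracle model, and says nothing about polytopes given by their inequalities.
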